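# Sharp Regret Asymptotics for Noisy Optimization of Brownian Motion and Rough Gaussian Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian optimization of a rough random function on $[0,1]^d$ from $T$ adaptive queries with $\mathcal N(0,\sigma^2)$ noise. We prove that the optimal expected cumulative and simple regrets are $(\kappa_c+o(1))\sigma\sqrt T$ and $(\kappa_s+o(1))\sigma/\sqrt T$. The constants are universal: they depend only on $d$ and on the smoothness index $\nu\in(0,2)$ of the prior. The result covers Brownian motion, Ornstein–Uhlenbeck processes, and fractional Brownian and Matérn fields in every dimension. For $\nu\ge1$ we assume that the maximizer stays away from the boundary. For Brownian motion $\kappa_c>1.018$, more than is needed for a parabola, and both constants diverge as $\nu\to0$. The upper bound rests on a limit theorem for the field near its maximum. The lower bound rests on showing that information from far away has asymptotically no value.

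## I. Introduction

Brownian motion (BM) was among the first priors used in Bayesian optimization [2], and it is the basic model of an objective without derivatives. A learner queries points $x_1,\dots,x_T$, sees noisy values of a random function $f$, and recommends a point $x^{(T)}$. Its *simple regret* and *cumulative regret* are
$$r_T=\max f-f(x^{(T)}),\qquad R_T=\sum_{t=1}^T\big(\max f-f(x_t)\big).$$
Write $r_T^*$ and $R_T^*$ for their smallest possible expectations.

Wang, Tan and Scarlett [1] determined both quantities for BM up to a factor $(\log T)^{1.5}$. They asked about Ornstein–Uhlenbeck (OU) processes, higher dimensions and processes with unknown parameters. They also suggested that smoothness may not be what governs the difficulty of optimization. We determine the regret up to a factor $1+o(1)$ for a broad class of rough priors. At that precision smoothness and dimension are the only features of the prior that remain, and smoothness does matter.

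### A. Related Work

Besides [1], the closest work on BM is the noiseless analysis of Grill *et al.* [3]. General upper bounds for Gaussian process priors appear in [4], [5]. For smooth priors, Scarlett [6] proved nearly matching bounds in one dimension. Iwazaki [7] and Takeno and Iwazaki [8] obtained $\widetilde O(\sqrt T)$ with high probability in all dimensions. Zheng [9] obtained expected regret $O(\sqrt T\log\log T)$ for the squared exponential kernel and $\widetilde O(\sqrt T)$ for Matérn kernels with $\nu>2$. None of these results identifies a first-order term. Optimal exploration and sharp constants in parametric models are studied in [10], [11].

The shape of a path near its maximum has been studied for BM [12], Lévy processes [13] and one-dimensional fractional BM [14]. We need such a limit in every dimension and in total variation, and we prove it directly.

We borrow several devices. Elimination combined with counts of near-optimal points follows [1], [3], [9]. The hazard-rate argument in Lemma 1 is in the spirit of Gaussian anti-concentration [15]. Lemma 7 starts from the IMS localization formula [16], and Section V uses the information bound on selection bias from [17].

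### B. Contributions

1. For every prior in Definition 1,
$$\frac{R_T^*}{\sigma\sqrt T}\to\kappa_c(\nu,d),\qquad \frac{\sqrt T\,r_T^*}{\sigma}\to\kappa_s(\nu,d),$$
with finite positive limits (Theorems 1–3). The amplitude, the length scale and the shape of the kernel have no first-order effect. For example, BM, OU processes and BM with a hidden bounded drift share the same constants.
2. No policy improves on these constants on any positive-probability set of paths (Theorem 2).
3. For BM, $\kappa_s\ge3\zeta(1/2)^2/(4\pi)>0.509$ and $\kappa_c>1.018$. As $\nu\to0$, both constants grow at least like $1/\nu$ (Theorem 3).

The constants are characterized by a limiting control problem. We do not obtain them in closed form.

### C. Discussion of Existing Approaches

Confidence bounds and binary tests lose constant factors, so they cannot show that a limit exists. We instead show that an optimal policy for one horizon can be reused at all much longer horizons, in a small window around the maximizer. Self-similarity alone does not justify this, because the window is selected by the function.

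The converse has a different obstacle. The learner may query outside the window, and those observations are correlated with the values inside. Without a Markov property they cannot simply be discarded. Equivalence of measures is not enough either: for $d>4$, Matérn priors with different length scales are mutually singular [18].

### D. Paper Organization

Section II defines the model and the constants. Sections III and IV prove the upper and lower bounds, and Section V bounds the constants. Section VI concludes. Section VII contains the longer auxiliary proofs, and the Appendix lists standard facts (A1)–(A4).

## II. Problem Setup

Let $D=[0,1]^d$ and let $|\cdot|$ be the maximum norm. The function $f\in C(D)$ is drawn from a known prior. At time $t$ the learner chooses $x_t$ and observes $y_t=f(x_t)+z_t$, with independent $z_t\sim\mathcal N(0,\sigma^2)$. Policies may be randomized and may depend on $T$ and $\sigma$. Let $x^*$ be a maximizer, and call $\Delta(x)=f(x^*)-f(x)$ the *gap* of $x$.

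**Definition 1.** Let $0<\nu<2$. A Gaussian prior $P$ has *index* $\nu$ if it is the law on $D$ of either

- (i) a centered stationary field whose spectral density $S$ is continuous and positive, with $S(\omega)\|\omega\|^{2\nu+d}$ tending to a finite positive limit as $\|\omega\|\to\infty$; or
- (ii) a nonzero multiple of the fractional Brownian field with $f(0)=0$ and $\mathbb E(f(x)-f(y))^2=\|x-y\|^{2\nu}$, where $\nu<1$.

A prior $\mu$ is *admissible* if it has a density in $L^4(P)$ for such a $P$ and, when $\nu\ge1$, satisfies $\mu(x^*\in[\delta,1-\delta]^d)=1$ for some $\delta>0$.

Case (i) includes Matérn and powered exponential kernels. BM with a bounded drift is admissible by Girsanov's theorem.

Put $\varepsilon=\sigma/\sqrt T$. Limits of regrets are taken as $\varepsilon\to0$ with $\sigma$ bounded below, the main case being fixed $\sigma$. We treat both criteria together through the *loss* $L$, which is either $R_T/(T\varepsilon)$ or $r_T/\varepsilon$. The loss is unchanged when $f$ and $\sigma$ are multiplied by the same positive number.

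For a finite measure $\mu$ and $B>0$, let
$$V_B(\mu)=V_B(\mu;T,\sigma)=\inf_{\text{policies}}\int\mathbb E[\min(L,B)\mid f]\,\mu(df).$$
As a function of $\mu$, this is homogeneous, superadditive and $B$-Lipschitz in the total variation norm $\|\cdot\|$. Constants $c,C$ may change from line to line.

**Decomposition by scale.** Fix a smooth radial function $\Gamma$ supported in the unit ball, with $\Gamma(0)=1$, $\widehat\Gamma\ge0$ and $\widehat\Gamma(0)>0$. Define
$$S_\rho(\omega)=\int_0^\rho s^{2\nu+d-1}\widehat\Gamma(s\omega)\,ds\asymp(\rho^{-1}+\|\omega\|)^{-2\nu-d}.$$
Then $S_\infty$ is a multiple of $\|\omega\|^{-2\nu-d}$, and $S_\infty-S_1$ decreases rapidly at infinity. Let $Z$ be the stationary field with spectral density $S_1$, and let $P_0$ be its law on $D$. Its covariance $k(x)=\int_0^1s^{2\nu-1}\Gamma(x/s)\,ds$ is compactly supported and smooth away from $0$.

After multiplication by a constant, we can write
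$$f=h+Y_1.$$
Here $h$ is a smooth Gaussian field. The stationary fields $(Y_\rho)_{0<\rho\le1}$ are independent of $h$ and have independent increments in $\rho$. Their spectral densities are $wS_\rho$, where $c\le w\le2$ and $w(\omega)\to1$ at infinity.

In case (i), take $w=\min(S/S_1,2)$. In case (ii), take $w=1$, and the prior is then the law of $f-f(0)$. We handle this pinning by using policies unaffected by additive constants for upper bounds, and by revealing $f(0)$ for lower bounds.

Let $\mathcal F_\rho=\sigma(h,\,Y_1-Y_s:s\ge\rho)$. The coarse field $f_\rho=f-Y_\rho$ is smooth and $\mathcal F_\rho$-measurable. Let $u_\rho$ be a measurable choice of its maximizer on $D$. Then
$$F_\rho:=\rho^{-\nu}\big[f(u_\rho+\rho\,\cdot)-f_\rho(u_\rho)\big]=h_\rho+Y^{(\rho)},\tag{1}$$
where $h_\rho$ is $\mathcal F_\rho$-measurable. The field $Y^{(\rho)}$ is independent of $\mathcal F_\rho$ and has spectral density $w(\omega/\rho)S_1(\omega)$.

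Call a finite measure on $C(D)$ *interior* if almost every function has a unique maximizer, lying in the interior of $D$. Let $\mathcal R$ be the class of interior measures $\mu\ll P_0$. When $w=1$, the law of $Y_\rho|_D$ is equivalent to $P_0$ by (A2). So the corresponding class on any larger cube rescales into $\mathcal R$, and we identify the two.

**The constants.** Take $U$ uniform on $D$ and $G$ standard normal, independently of each other and of $f$. The *zoom* $\Phi_\rho$ maps $f$ to the function
$$x\mapsto G+\rho^{-\nu}\big[f(x^*+\rho(x-U))-f(x^*)\big],\qquad x\in D.$$
The outcome is discarded if the window leaves the domain of $f$. Write $\mu\Phi_\rho$ for the image measure. Lemma 4 shows that for probability measures $\mu\in\mathcal R$ it converges, as $\rho\to0$, to a single law $Q$. Define
$$\kappa^B=\liminf_{\sigma/\sqrt T\to0}V_B(Q;T,\sigma),\qquad \kappa=\sup_B\kappa^B,\tag{2}$$
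where the lower limit is over all pairs $(T,\sigma)$. The two losses give $\kappa=\kappa_c$ and $\kappa=\kappa_s$.

## III. Upper Bounds

**Theorem 1.** For every admissible prior,
$$R_T^*\le(\kappa_c+o(1))\,\sigma\sqrt T,\qquad r_T^*\le(\kappa_s+o(1))\,\sigma/\sqrt T.$$

### A. Description of the Algorithm

The policy first locates the maximizer roughly, at negligible cost, using Algorithm 1. It then runs a nearly optimal policy for the prior $Q$ in a window around this estimate. A final safeguard limits the loss when these steps fail.

> **Algorithm 1** (parameter $m\ge2$). Let $J$ be the largest integer with $2^{-\nu J}\ge\varepsilon$, and let $\mathcal A_0=\{D\}$. For $j=0,\dots,J-m$:
>
> 1. Put $\ell=J-j$, $a_j=2^{-\nu j}$ and $n_j=\lceil\sigma^2/a_j^2\rceil$. If $n_j|\mathcal A_j|>T/\ell^2$, stop.
> 2. Query the center of each cell in $\mathcal A_j$ exactly $n_j$ times. Let $\hat f$ be the largest average and $\hat x$ the corresponding center.
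> 3. Keep the cells with average at least $\hat f-3\ell^2a_j$. Let $\mathcal A_{j+1}$ consist of their dyadic children.
>
> Return the last pair $(\hat x,\hat f)$.

### B. Auxiliary Lemmas

The first lemma describes the function near its maximum, uniformly over scales.

**Lemma 1.** Under $P$, for $0<\rho\le1$, $K\ge2$ and $0<\tau\le1/2$:

- (a) $\mathbb P[|x^*-u_\rho|>K\rho]\le CK^{-\nu/2}$.
- (b) The probability that some $x$ has $|x-x^*|\ge\rho$ and $\Delta(x)\le\tau\rho^\nu$ is at most $C\tau^{\nu/2}$. In particular, $x^*$ is almost surely unique.
- (c) Except with probability $CK^{-\nu/2}$, at all points of $D$ within $K\rho$ of $x^*$ and for all integers $\nu<q\le d+3$,
$$|Y_\rho|\le C\rho^\nu\sqrt{\log K},\qquad|\nabla^qf_\rho|\le C\rho^{\nu-q}\sqrt{\log K}.$$
- (d) If $\nu<1$, then $P$ is interior.

**Lemma 2.** For an admissible prior there are numbers $\eta_m\to0$ and $C_m<\infty$ such that the following hold for small $\varepsilon$.

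- (a) Algorithm 1 makes at most $T/(m-1)$ queries, with expected total regret at most $\eta_mT\varepsilon$.
- (b) With probability at least $1-\eta_m$, we have $\Delta(\hat x)+|\hat f-f(x^*)|\le C_m\varepsilon$.
- (c) $\mathbb E(\Delta(\hat x)/\varepsilon)^{5/4}\le C_m$.

These lemmas are proved in Sections VII-A and VII-B.

For a probability measure $\mu\ll P$, let $\mu_\rho$ have density $\mathbb E[d\mu/dP\mid\mathcal F_\rho]$ on the underlying probability space. Martingale convergence gives $\|\mu_\rho-\mu\|\to0$. Under $\mu_\rho$, the field $Y^{(\rho)}$ keeps its law and remains independent of $\mathcal F_\rho$.

**Lemma 3.** Let $\mu\ll P$ be an interior probability measure and let $\eta>0$. There are a cube $W=[-K,K]^d$ with $K\ge3$, and a compact set $\mathcal H\subset C^{d+2}$ of functions supported in $2W$, with the following property. For small $\rho$, these two events hold together with $\mu_\rho$-probability at least $1-\eta$:

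- (E1) $u_\rho+2\rho W\subset D$, and $h_\rho$ agrees on $W$ with some $g\in\mathcal H$.
- (E2) $\Delta(x)>\rho^\nu$ whenever $|x-u_\rho|\ge K\rho/2$.

Both (E1) and $g$ can be taken $\mathcal F_\rho$-measurable.

*Proof.* Events of small $P$-probability have small $\mu_\rho$-probability when $\rho$ is small. Thus Lemma 1(a,b) gives (E2) for large $K$. The inclusion in (E1) follows because $\mu$ is interior. Given that inclusion, $h_\rho(0)=0$ and $\nabla h_\rho(0)=0$, so Lemma 1(c) bounds $h_\rho$ in $C^{d+3}(2W)$. Multiply by a fixed cutoff and apply the Arzelà–Ascoli theorem. ∎

Let $\mathcal M$ be the set of mixtures $\int\operatorname{Law}(g+Z)\,\vartheta(dg)$ on $C(\mathbb R^d)$, where $\vartheta$ is a subprobability measure on $\mathcal H$. By (A2), $\mathcal M$ is compact in total variation, and its members are absolutely continuous with respect to the law of $Z$.

**Lemma 4.** There is a probability measure $Q\in\mathcal R$ such that every $\mu\in\mathcal R$ satisfies $\mu\ll Q$ and $\mu\Phi_\rho\to\|\mu\|Q$ in total variation. For any $P$ of index $\nu$ and any interior $\mu\ll P$, the same convergence holds weakly.

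The proof is in Section VII-C. We can now compare different horizons.

**Lemma 5.** For every interior $\mu\ll P$, we have $\limsup V_B(\mu)\le\kappa^B\|\mu\|$.

*Proof.* By homogeneity and approximation in total variation, we may assume that $\mu$ is admissible. Fix $\eta>0$ and run Algorithm 1 with $m$ so large that $\eta_m\le\eta^2$ and $1/(m-1)\le\eta$. Its regret exceeds $\eta T\varepsilon$ with probability at most $\eta$.

By (2), there are pairs $(T_0,\sigma_0)$ with $\varepsilon_0=\sigma_0/\sqrt{T_0}$ arbitrarily small for which some policy $\pi_0$ has truncated risk at most $\kappa^B+\eta$ under $Q$. Set $\rho^\nu=\varepsilon/\varepsilon_0$. By Lemmas 2(b) and 1(b), we can fix $\varepsilon_0$ so small that
$$|\hat x-x^*|\le\eta\rho,\qquad|\hat f-f(x^*)|\le\eta\rho^\nu\tag{3}$$
with probability at least $1-2\eta$, for all small $\varepsilon$.

Draw fresh $U$ and $G$, and run $\pi_0$ on
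$$\tilde f(x)=G+\rho^{-\nu}\big[f(\hat x+\rho(x-U))-\hat f\big],$$
acting arbitrarily if the window leaves $D$. Answer each query of $\pi_0$ by averaging $\lceil T/T_0\rceil$ real observations. The resulting noise variance is at most $\sigma_0^2$, and we add independent noise to make it equal.

On (3), the position and offset of the window have a conditional law within $C\eta$ of the one used by $\Phi_\rho$. So we can couple $\tilde f$ to equal the output of $\Phi_\rho$, with the same window, except with probability $C\eta+o(1)$. In that case the window contains $x^*$, and the real loss of this stage is $1+o(1)$ times the loss of $\pi_0$.

The truncated risk of $\pi_0$ is a bounded continuous function of $\tilde f$. Indeed, a uniform change of size $t$ alters the law of the observations by at most $t/\varepsilon_0$, and the loss by at most $2t/\varepsilon_0$. By Lemma 4, the overall truncated risk is at most $\kappa^B+C(B+1)\eta+o(1)$.

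At most $(1+2\eta)T$ queries were used. For cumulative regret, stop after $T$ of them. For simple regret, apply the construction to the horizon $\lfloor T/(1+2\eta)\rfloor$. Let $\eta\to0$. ∎

### C. Completion of the Proof of Theorem 1

It remains to remove the truncation, and we may assume $\kappa<\infty$. Fix $\eta>0$, run Algorithm 1 with $\eta_m\le\eta$ and $1/(m-1)\le\eta$, and put $\Lambda=\Delta(\hat x)/\varepsilon$. Choose $\gamma\in(0,\eta]$ such that $\gamma\,\mathbb E\Lambda\le\eta$ for all small $\varepsilon$. Query $\hat x$ another $\lceil\gamma T\rceil$ times, obtaining an average $\bar y$. Then start afresh a policy $\pi$ from Lemma 5. Let $L_\pi$ be the loss of its complete run.

For cumulative regret, interrupt $\pi$ as soon as its observations satisfy $\sum_{s\le t}(\bar y-y_s)>BT\varepsilon/2$, and query $\hat x$ from then on. Stop after $T$ queries in total. The monitored sum differs from the regret of $\pi$ so far by at most $T\varepsilon\Lambda'$, where
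$$\Lambda'=\Lambda+\frac{|\bar y-f(\hat x)|}{\varepsilon}+\max_{t\le T}\frac{|z_1+\dots+z_t|}{T\varepsilon}$$
and the $z_s$ are the noises in the complete run of $\pi$. Hence the loss from the start of $\pi$ onward is at most
$$\min(L_\pi,B)+(\Lambda'-B/2)_++\Lambda\,\mathbf 1\{L_\pi+\Lambda'>B/2\}+\frac{\max f-\min f}{T\varepsilon}.\tag{4}$$

By Lemma 2(c) and Doob's inequality, $\Lambda'$ is bounded in $L^{5/4}$, uniformly in $B$ and $\varepsilon$. Also $\mathbb P[L_\pi>B/4]\le4(\kappa+o(1))/B$. So the two middle terms of (4) have total expectation at most $\eta$ when $B$ is large. The expected loss of the whole policy is then at most $\kappa+3\eta+o(1)$.

For simple regret, also query the recommendation of $\pi$ a total of $\lceil\gamma T\rceil$ times. Return it unless its average is below $\bar y-B\varepsilon/2$, in which case return $\hat x$. Then (4) holds with the last term of $\Lambda'$ replaced by the error of this average divided by $\varepsilon$. Shorten the horizon as in Lemma 5, and let $\eta\to0$. ∎

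## IV. Lower Bounds

**Theorem 2.** Let $P$ have index $\nu$. For every interior prior $\mu\ll P$,
$$\liminf\frac{R_T^*}{\sigma\sqrt T}\ge\kappa_c,\qquad\liminf\frac{\sqrt T\,r_T^*}{\sigma}\ge\kappa_s.$$
Moreover, for fixed $\sigma$ and any sequence of policies, $\limsup_T\mathbb E[L\mid f]\ge\kappa$ for $\mu$-almost every $f$.

### A. Reduction to a Local Problem

Fix $W=[-K,K]^d$ and $W'=[-K-1,K+1]^d$. In the *local problem*, the unknown function $F$ is defined on all of $\mathbb R^d$. The learner may query anywhere, and is told the values of $F$ outside $W'$. In the loss, gaps are replaced by the costs
$$c_F(x)=\begin{cases}\min\{1,\ \max_WF-F(x)\},&x\in W,\\1,&x\notin W.\end{cases}$$
Let $V_B^{\rm loc}$ be the truncated value of this problem. We will show that the original problem is asymptotically at least as hard as the local one, and that the local one still costs $\kappa^B$.

### B. Auxiliary Lemmas

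Lemma 5 says that no part of $Q$ is harder than $Q$ as a whole. It follows that no part is easier.

**Lemma 6.** For $\mu\in\mathcal R$, we have $\liminf V_B(\mu)\ge\kappa^B\|\mu\|$.

*Proof.* First take $\mu=Q|_A$ for a Borel set $A$. The indicator of $A$ can be approximated in $L^1(Q)$ by continuous functions of finitely many values of $f$. So for each $\eta>0$ there is a test for $A$ with $Q$-error at most $\eta$ that uses $n=O(\lceil\sigma^2\rceil)=O(T\varepsilon^2)$ queries. Their number is $o(T)$, and their regret is $o(T\varepsilon)$ for each $f$.

Follow the test by a fresh run of a nearly optimal policy for $Q|_A$ or $Q|_{A^c}$, according to its result. This gives
$$V_B(Q;T+n,\sigma)\le V_B(Q|_A)+V_B(Q|_{A^c})+B\eta+o(1).$$
The left side is at least $\kappa^B-o(1)$ by (2). The second term on the right is at most $\kappa^BQ(A^c)+o(1)$ by Lemma 5. Letting $\eta\to0$ proves the claim for $Q|_A$.

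A general $\mu\in\mathcal R$ has a density with respect to $Q$, by Lemma 4. Approximate it from below by simple functions and use superadditivity. ∎

The next lemma substitutes for the Markov property. It is proved in Section VII-D.

**Lemma 7.** There are a continuous $\chi:\mathbb R^d\to[0,1]$, equal to $1$ on $W$ and to $0$ outside $W'$, and a continuous Gaussian field $X$ independent of $Z$, with two properties. The laws of $\chi Z+X$ and $Z$ on $C(\mathbb R^d)$ are equivalent, and $X|_W\in C^{d+2}(W)$ almost surely.

**Lemma 8.** Let $\lambda\ll\operatorname{Law}(Z)$ be a finite measure under which $c_F>1/2$ on $\partial W$. Then $\liminf V_B^{\rm loc}(\lambda)\ge\kappa^B\|\lambda\|$.

*Proof.* By Lemma 7 we can write $F=\chi Z+X$, where now $(Z,X)$ has a density with respect to its original product law. Reveal $X$, which determines $F$ outside $W'$. The conditional law of $Z|_{W'}$ is absolutely continuous with respect to its original law.

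We construct an ordinary optimization problem on $W'$. Let $M=\max_WF$. Choose a polynomial $p$ with $M-\frac14<p+Z<M$ on $W'$. Choose a smooth $\theta$ with values in $[0,1]$, equal to $0$ on $\{c_F\le\frac14\}$ and to $1$ on $\{c_F\ge\frac12\}$. Both can be taken from fixed countable families. This partitions the possible values of $Z|_{W'}$ into countably many Borel sets, on each of which $p$ and $\theta$ are fixed. Reveal which set occurred, and put
$$g=(1-\theta)X+\theta p,\qquad F'=g+Z=(1-\theta)F+\theta(p+Z).$$

The function $g$ is known. It is of class $C^{d+2}$, because $1-\theta$ is supported inside $W$. The function $F'$ has maximum $M$, attained in the interior of $W$. Its gap at $x\in W'$ is at most $c_F(x)$, since $c_F>\frac14$ where $\theta>0$ and $c_F=M-F$ where $\theta<1$. By (A2), the law of $F'$ on each set of the partition belongs to $\mathcal R$.

Any local policy can be simulated by querying $F'$. From an observation $y'$ of $F'$ at $x\in W'$, form
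$$X(x)+\chi(x)\big(y'-g(x)\big)+\sqrt{1-\chi(x)^2}\,z',$$
with fresh $z'\sim\mathcal N(0,\sigma^2)$. This is an observation of $F(x)$ with the correct noise. Outside $W'$ we can generate observations from $X$, while querying or recommending an arbitrary point of $W'$, whose gap is at most $1$.

The simulation does not increase the loss. Apply Lemma 6 on each set of the partition, then Fatou's lemma to the sum and to the integral over $X$. ∎

### C. Completion of the Proof of Theorem 2

Fix $B$ and $\eta$, and take $W$, $\mathcal H$ and $\mathcal M$ as in Lemma 3. Restrict the members of $\mathcal M$ to the event $\{c_F>\frac12\text{ on }\partial W\}$. The resulting family is compact, so Lemma 8 holds uniformly on it. We can therefore fix $\varepsilon_0$ such that
$$V_B^{\rm loc}(\lambda;T,\sigma')\ge\kappa^B\lambda\big(c_F>\tfrac12\text{ on }\partial W\big)-\eta\tag{5}$$
for all $\lambda\in\mathcal M$, whenever $\sigma'\ge\sigma$ and $\sigma'/\sqrt T=\varepsilon_0$.

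Set $\rho^\nu=\varepsilon/\varepsilon_0$, replace $\mu$ by $\mu_\rho$ at cost $o(1)$, and reveal $\mathcal F_\rho$. Rescale as in (1), so that the noise level becomes $\sigma'=\sigma\rho^{-\nu}$. On (E1), subtracting a known function turns the observations into observations of $F=g+Y^{(\rho)}$. If (E2) also holds, every rescaled gap is at least $c_F$, and $c_F=1$ on $\partial W$. In case (ii), $Y^{(\rho)}$ has the law of $Z$, and the revealed value $f(0)$ corresponds to a point outside $W'$, as the local problem allows.

In case (i) we must still replace $Y^{(\rho)}$ by $Z$. Let $Y$ have spectral density $\min\{w(\cdot/\rho),1\}S_1$. Each of the two fields can be written as $Y+E$, with $E$ stationary, independent of $Y$, and of variance $v_\rho\to0$. By (A1), $\sup_W|E|\to0$ in probability.

If a policy observes $g+Y$, its queries are independent of $E$. Thus the joint laws of the fields and observations, without and with $E$ in the observations, have relative entropy
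$$\frac{Tv_\rho}{2\sigma'^2}=\frac{v_\rho}{2\varepsilon_0^2}\to0.$$
The local loss is $(2/\varepsilon_0)$-Lipschitz in $F|_W$. So the replacement changes the truncated risk by $o(1)$, uniformly over policies.

The law of $g+Z$ on (E1) belongs to $\mathcal M$. It gives mass at least $1-\eta-o(1)$ to the event in (5). Hence
$$V_B(\mu)\ge\kappa^B(1-\eta)-\eta-B\eta-o(1).$$
Let $\eta\to0$ and then $B\to\infty$.

If the last assertion of the theorem failed, there would be $\kappa'<\kappa$ and a set $A$ with $\mu(A)>0$ on which $\mathbb E[L\mid f]\le\kappa'$ for all $T$ beyond a fixed value. This contradicts the bound just proved, applied to $\mu(\cdot\mid A)$. ∎

## V. Bounds on the Constants

**Theorem 3.**

- (a) For all $\nu\in(0,2)$ and $d\ge1$, we have $0<2\kappa_s\le\kappa_c<\infty$.
- (b) For BM, $\kappa_s\ge3\zeta(1/2)^2/(4\pi)$, and hence $\kappa_c>1.018$.
- (c) For $\nu\le1/4$, we have $\kappa_s\ge c/\nu-C$, with $c,C>0$ independent of $\nu$.

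To interpret (b), consider $f(x)=b-(x-\theta)^2/2$ with unknown $b$ and $\theta\in[\frac14,\frac34]$. About $T^{1/4}$ queries give a consistent estimate $\theta'$ in this interval. Querying each of $\theta'\pm s$ a total of $n$ times, with $s=\frac14$, costs $(1+o(1))ns^2$. It estimates $\theta$ with variance $\sigma^2/(2ns^2)$, so committing to that estimate costs at most $T\sigma^2/(4ns^2)$. With $ns^2\sim\sigma\sqrt T/2$, the total is at most $(1+o(1))\sigma\sqrt T$. Thus BM is strictly harder than this smooth problem.

*Proof of (a).* Running Algorithm 1 and then using $\hat x$ has bounded expected loss, so $\kappa_c<\infty$ by Theorem 2. Since $R_T^*\ge\sum_{t<T}r_t^*$, Theorems 1 and 2 give $\kappa_c\ge2\kappa_s$.

For positivity, use $P_0$ and set $\rho^\nu=\varepsilon$. By (A2), $x^*\in[\frac13,\frac23]^d$ with positive probability. By Lemma 1, there are $K$ and $M$ such that, with probability at least $c$, this event occurs, $|u_\rho-x^*|\le K\rho$, and both $u_\rho$ and $u_\rho+\rho e_1$ have gap at most $M\varepsilon$.

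The bumps $\varphi_y$ of Section VII-A, taken at scale $\rho$ at these two points, have disjoint supports. So for one of the two choices of $y$, with probability at least $c/2$ the above events hold and $x^{(T)}$ misses the support of $\varphi_y$. Then $x^{(T)}$ has gap at least $\varepsilon$ for $f'=f+(M+1)\varphi_y$, whose maximizer lies in $[\frac14,\frac34]^d$.

The law of ($f'$, observations of $f$) has bounded relative entropy with respect to that of ($f$, observations of $f$). Indeed, given $\mathcal F_\rho$, the shift contributes at most $C(M+1)^2$ by (A2), and the observations at most $(M+1)^2/2$. Therefore $\mathbb P[r_T\ge\varepsilon,\ x^*\in[\frac14,\frac34]^d]\ge c'>0$ for every policy. Theorem 1, applied to $P_0$ conditioned on $x^*\in[\frac14,\frac34]^d$, gives $\kappa_s>0$. ∎

*Proof of (b).* Extend the BM beyond $1$. Take $U$ uniform on $[0,1]$, independent of the path and of the learner's history. Let $\bar f$ interpolate $f$ linearly between $0$ and the points $(U+i)\rho$, $i\ge0$. Let $M$ be the largest of the values $f((U+i)\rho)$, $0\le i\le\lceil1/\rho\rceil$.

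We have $\max_D\bar f\le M_+$. Since $M\ge f(U\rho)$ and $\mathbb P[M<0]\to0$, also $\mathbb EM_+=\mathbb EM+o(\sqrt\rho)$. By (A4) and $\mathbb E\max_Df=\sqrt{2/\pi}$,
$$\mathbb E\big[\max\nolimits_Df-\max\nolimits_D\bar f\big]\ge(\beta-o(1))\sqrt\rho,\qquad\beta=-\frac{\zeta(1/2)}{\sqrt{2\pi}}=0.5825\ldots$$
This is the discretization constant of [12].

Given $U$ and $\bar f$, the remainder $X=f-\bar f$ consists of Brownian bridges. Its conditional variance $v(x)$ has average at most $\rho/6$ over $U$, for every fixed $x$. The learner's points are independent of $U$, so $\mathbb Ev(x_t)\le\rho/6$ and $\mathbb Ev(x^{(T)})\le\rho/6$. By (A3),
$$\mathbb E\Big[\frac{X(x^{(T)})}{\varepsilon}-\frac{v(x^{(T)})}{2\varepsilon^2}\Big]\le\frac{\rho}{12\varepsilon^2}.$$
Thus $\mathbb EX(x^{(T)})\le\rho/(6\varepsilon)$, and
$$\mathbb Er_T\ge(\beta-o(1))\sqrt\rho-\frac{\rho}{6\varepsilon}.$$
Taking $\sqrt\rho=3\beta\varepsilon$ gives $\kappa_s\ge3\beta^2/2=0.5091\ldots$ ∎

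*Proof of (c).* Use $P_0$. Constants here do not depend on $\nu$. For each $x\in D$, fix a segment in $D$ of length $\rho$ starting at $x$. The simple regret is at least the largest increase of $f$ along the segment from $x^{(T)}$.

The field $Y_\rho$ has variance $v=\rho^{2\nu}/(2\nu)$. Points at least $e^{-1/\nu}\rho$ apart have increment variance at least $e^{-2}\rho^{2\nu}/\nu$. By Sudakov's inequality, the largest increase of $Y_\rho$ along a fixed segment has mean at least $c_0\rho^\nu/\nu$. It is sub-Gaussian with variance proxy $4v$. By (A3), its mean on the selected segment is at least
$$\frac{c_0\rho^\nu}{\nu}-\frac{2v}{\varepsilon}=\frac{\rho^\nu}{\nu}\Big(c_0-\frac{\rho^\nu}{\varepsilon}\Big).$$

Split $f_\rho$ into the layers $Y_{\min(2s,1)}-Y_s$ with $s=2^i\rho<1$. Such a layer has variance at most $Cs^{2\nu}$. The supremum of its gradient on a fixed segment has mean at most $Cs^{\nu-1}$ and variance proxy $Cs^{2\nu-2}$. By (A3), its mean on the selected segment is at most $Cs^{\nu-1}(1+s^\nu/\varepsilon)$.

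Summing over layers, $f_\rho$ varies along the selected segment by at most $C\rho^\nu(1+\rho^\nu/\varepsilon)$ in expectation. Take $\rho^\nu=c_0\varepsilon/2$. ∎

## VI. Conclusion

For rough Gaussian priors, both optimal regrets have exact first-order asymptotics, and the constants depend only on smoothness and dimension. Their values remain unknown, even for BM. Our policy calls a nearly Bayes-optimal policy for a fixed horizon, and we make no claim that it is practical. The index $\nu=2$, and boundary maximizers for $1\le\nu<2$, are not covered.

## VII. Proofs of Auxiliary Lemmas

### A. Proof of Lemma 1 (Behavior Near the Maximum)

Fix a smooth $\varphi$ with $0\le\varphi\le1$, equal to $1$ on $\{|x|\le\frac14\}$ and supported in $\{|x|<\frac12\}$. For $s\le1$, let $y$ range over a maximal $s/4$-separated subset of $D$. The sets $I_y=\{x\in D:|x-y|\le s/4\}$ cover $D$, and the sets $O_y=\{|x-y|<s/2\}$ have bounded overlap.

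By (A2) and scaling, $\varphi_y=s^\nu\varphi((\cdot-y)/s)$ has Cameron–Martin norm $c_s\le C$ for $Y_s$. Hence $f=\xi_y\varphi_y/c_s+g_y$, where $\xi_y$ is standard normal and independent of $(g_y,\mathcal F_s)$. For a threshold $\xi_y^\circ$ determined by $g_y$,
$$\max_{I_y}f-\max_{D\setminus O_y}f=(\xi_y-\xi_y^\circ)\,s^\nu/c_s.\tag{6}$$
If $\xi_y>\xi_y^\circ$, then $x^*\in O_y$. Therefore
$$\sum_y\mathbb P[\xi_y>\xi_y^\circ]\le C.\tag{7}$$

**Parts (a) and (b).** Let $\mathcal E(s,\tau)$ be the event in (b) at scale $s$, for any $\tau>0$. If it occurs and $x^*\in I_y$, then (6) gives $0\le\xi_y-\xi_y^\circ\le C\tau$. For $b\ge0$, the normal hazard rate is at most $1+b$ on $(-\infty,b]$. Thus
$$\mathbb P[0\le\xi_y-\xi_y^\circ\le C\tau,\ \xi_y\le b]\le C\tau(1+b)\,\mathbb P[\xi_y>\xi_y^\circ].$$
Take $b=C\sqrt{\log K}$. Except with probability $1/K$, all $\xi_y$ with $|y-u_s|\le(K+1)s$ are at most $b$. By (7),
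$$\mathbb P[\mathcal E(s,\tau)]\le C\tau\sqrt{\log K}+K^{-1}+\mathbb P[|x^*-u_s|>Ks].\tag{8}$$

Fix $\rho_0>0$ and let $p(K)=\sup_{\rho_0\le\rho\le1}\mathbb P[|x^*-u_\rho|>K\rho]$. Suppose $K\rho<|x^*-u_\rho|\le K^2\rho$, which forces $K\rho<1$. Since $u_\rho$ maximizes $f_\rho$ and is independent of $Y_\rho$, fact (A1) gives
$$\Delta(u_\rho)\le Y_\rho(x^*)-Y_\rho(u_\rho)\le C\rho^\nu\sqrt{\log K}$$
outside an event of probability $K^{-2}$. Then $\mathcal E(K\rho,\,CK^{-\nu}\sqrt{\log K})$ occurs. Applying (8) with $K^2$ in place of $K$ yields
$$p(K)\le2p(K^2)+CK^{-\nu}\log K.$$
As $p(K)=0$ for $K\ge1/\rho_0$, iteration gives
$$p(K)\le C\sum_{i\ge0}4^iK^{-2^i\nu}\log K\le CK^{-\nu/2},$$
uniformly in $\rho_0$. This is (a). Part (b) follows from (8) with $K=1/\tau$.

**Part (c).** The bound on $Y_\rho$ follows from (a) and (A1). Put $s_i=\min(2^i\rho,1)$ and $K_i=2^iK$. The layer $Y_{s_{i+1}}-Y_{s_i}$ is independent of $u_{s_{i+1}}$. By (a) and (A1), except with probability $CK_i^{-\nu/2}$, the points in question lie within $2K_is_{i+1}$ of $u_{s_{i+1}}$, and the $q$-th derivatives of the layer there are at most $Cs_i^{\nu-q}\sqrt{\log K_i}$. Sum over $i$, using $q>\nu$. The derivatives of $h$ on $D$ are at most $C\sqrt{\log K}$ except with probability $1/K$.

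**Part (d).** Let $y$ be a point of $[\rho,1-\rho]^d$ nearest to $u_\rho$. By (a), and (c) with $q=1$, for each $\eta$ there is $M$ such that $\mathbb P[\Delta(y)\le M\rho^\nu]\ge1-\eta$ for all small $\rho$. With probability at least $1-2\eta$, this event has conditional probability at least $\frac12$ given $\mathcal F_\rho$.

On that event, adding $(M+1)\varphi_y$ at scale $\rho$ puts the maximizer in the interior. By (A2), $\mathbb P[x^*\notin\partial D\mid\mathcal F_\rho]\ge c(M)>0$ with probability at least $1-2\eta$. Lévy's zero–one law gives $\mathbb P[x^*\notin\partial D]\ge1-2\eta$. Let $\eta\to0$. ∎

### B. Proof of Lemma 2 (Cost of Elimination)

We first work under $P$. If $\nu\ge1$, all probabilities and expectations are restricted to the event $x^*\in[\delta,1-\delta]^d$.

**Counting cells.** For $\lambda\ge2$, call a dyadic cell of side $\rho$ *good* if its center has gap at most $6\lambda\rho^\nu$. We claim that there is an event $\mathcal G(\rho,\lambda)$, failing with probability at most $Ce^{-c\lambda}$, such that:

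1. On $\mathcal G$, the center of the cell containing $x^*$ has gap at most $\lambda\rho^\nu$.
2. On $\mathcal G$, all points of good cells have gap at most $13\lambda\rho^\nu$.
3. $\mathbb E[\#\{\text{good cells}\};\mathcal G]\le C\lambda^{2d/\nu}$.

We may assume that $\lambda$ is large, since otherwise $\mathcal G=\emptyset$ will do. Put $K=e^\lambda$. By Lemma 1(b,c), we may require that all good centers lie within $K\rho$ of $x^*$, and that
$$|f(x+z)+f(x-z)-2f(x)|\le\lambda\rho^\nu\qquad(|z|\le\rho)$$
whenever the three points lie in $D$ within $2K\rho$ of $x^*$. Reflecting a point of a good cell in its center gives item 2.

For $\nu<1$ the same bound holds for first differences, which gives item 1. For $\nu\ge1$ and $\rho\le\delta$, reflect the center in $x^*$. For $\nu\ge1$ and $\rho>\delta$, require $\max f-\min f\le\lambda\delta^\nu$.

For item 3, put $s=\lambda^{2/\nu}\rho$. If $s>1$, there are at most $\lambda^{2d/\nu}$ cells in total. Otherwise require also that $|x^*-u_s|\le Ks$, and that $\xi_y\le\lambda$ whenever $|y-u_s|\le3Ks$. If $I_y$ contains a good center, (6) gives $\xi_y^\circ-C/\lambda\le\xi_y\le\lambda$.

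On $(-\infty,\lambda]$, a shift to the right by $C/\lambda$ reduces the normal density by at most a constant factor. So this event has probability at most $C\,\mathbb P[\xi_y>\xi_y^\circ]$. Each $I_y$ contains at most $C\lambda^{2d/\nu}$ centers, and (7) proves item 3.

**The algorithm.** Say that level $j$ *fails* if it is run and either $\mathcal G(2^{-j},\ell^2)$ fails or some average has error above $\ell^2a_j$. Until the first failure, the cell containing $x^*$ is kept, every kept cell is good, and
$$\Delta(\hat x)\le3\ell^2a_j,\qquad|\hat f-f(x^*)|\le2\ell^2a_j.\tag{9}$$
Thus $\mathbb E[|\mathcal A_j|;\text{ no earlier failure}]\le C\ell^C$. By a union bound, the first failure occurs at level $j$ with probability at most $Ce^{-c\ell^2}$. Since $n_j\le CT4^{-\nu\ell}$, Markov's inequality bounds the probability of stopping at level $j$ with no earlier failure by $C\ell^C4^{-\nu\ell}$.

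Let $N_j=|\mathcal A_j|$ if level $j$ is run with no earlier failure, and $N_j=0$ otherwise. The stopping rule gives $N_j\le C4^{\nu\ell}$. Now pass to the admissible prior by Hölder's inequality with exponents $4$ and $4/3$. The two probabilities above become at most $Ce^{-c\ell^2}$ and $C\ell^C2^{-3\nu\ell/2}$, and $\mathbb E_\mu N_j\le C\ell^C2^{\nu\ell/2}$.

If no level before $j\ge1$ fails, then all queries from level $j$ onward, and the output, lie in good cells of level $j-1$. Their gaps are at most $C\ell^22^{\nu\ell}\varepsilon$. For $j=0$ this holds with an extra factor $\max f-\min f$, which has all moments. The expected regret is therefore at most
$$CT\varepsilon\sum_{\ell\ge m}\ell^C\big(2^{-\nu\ell/2}+2^{\nu\ell}e^{-c\ell^2}\big).$$
The number of queries is at most $T\sum_{\ell\ge m}\ell^{-2}$, which proves (a). Part (b) follows from (9) at $\ell=m$. Part (c) follows because $\sum_\ell\ell^C2^{5\nu\ell/4}\big(2^{-3\nu\ell/2}+e^{-c\ell^2}\big)<\infty$. ∎

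### C. Proof of Lemma 4 (Convergence of the Zoom)

In the first three steps, $\mu\in\mathcal R$ is a probability measure. Thus $Y^{(\rho)}$ has the law of $Z$.

**Compactness.** By Lemma 3, for small $\rho$ the measure $\mu\Phi_\rho$ is within $C\eta$ of the compact set $\mathcal M\Phi_1$, where $\Phi_1$ acts on restrictions to $W$.

Members of this set are absolutely continuous with respect to $P_0$. Indeed, if $P_0(A)=0$, then for each fixed position $u$ and offset $b$, the function $b+F(u+\cdot)$ almost surely avoids $A$. Given $F$, the position and offset used by $\Phi_1$ have a density, so Fubini's theorem applies.

Since $\eta$ is arbitrary, every sequence $\rho\to0$ has a subsequence along which $\mu\Phi_\rho$ converges in total variation. The limit points form a compact set of probability measures in $\mathcal R$.

**Every limit point dominates $\mathcal R$.** Let $A$ be a set of functions with unique interior maximizers, with $P_0(A)>0$. We show that $\liminf\mu\Phi_\rho(A)>0$. Shrinking $A$, we may assume its elements are bounded by some $M_0$.

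Let $A'$ consist of the functions on $[-1,2]^d$ that are maximized in $D$ and whose restriction to $D$ lies in $A$. Any continuous extension of an element of $A$ enters $A'$ when we subtract a large multiple of a fixed smooth function that vanishes on $D$ and is positive elsewhere. So $\mathbb P[Z\in A']>0$ by (A2).

Apply Lemma 3 with $\eta=\frac12$. By (A2) and compactness of $\mathcal H$, there is $p>0$ such that
$$\mu_\rho\big[\text{(E1)},\ b+F_\rho(u+\cdot)\in A'\big]\ge2p$$
for all $u\in D$, $b\in[0,1]$ and small $\rho$. Since $\max F_\rho\le\rho^{-\nu}Y_\rho(x^*)$, Lemma 1(c) gives $M$ with $\mu_\rho[\max F_\rho>M]\le p$.

Put $M'=M+M_0+2$. Add to $Y^{(\rho)}$ a smooth function with values in $[0,M']$, equal to $M'$ on $u+D$ and supported in $u+(-1,2)^d$. By (A2), the event
$$\mathcal B_{u,b}=\big\{\text{(E1)},\ (b-M'+F_\rho(u+\cdot))|_D\in A,\ F_\rho\text{ is maximized in }u+D\big\}$$
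has $\mu_\rho$-probability at least some $p'>0$, uniformly. On $\mathcal B_{u,b}$, the position and offset of the zoom have density at least $(2\pi)^{-1/2}e^{-M_0^2/2}$ at $(u,b-M')$. Integrating over $u$ and $b$ proves the claim.

**Uniqueness of the limit.** Let $\mathcal T_s$ be generated by $(f(x^*+z)-f(x^*))_{|z|\le s}$, with $f=-\infty$ outside $D$. Let $\mathcal T=\bigcap_{s>0}\mathcal T_s$, and let $\mu_0$ be $P_0$ conditioned on having an interior maximizer.

Suppose $A\in\mathcal T$ and $0<\mu_0(A)<1$. The output of $\Phi_\rho$ determines the increments of $f$ in a neighborhood of $x^*$, so it determines whether $A$ occurred. Hence $\mu_0(\cdot\mid A)\Phi_\rho$ and $\mu_0(\cdot\mid A^c)\Phi_\rho$ are mutually singular. So are their total variation limits along a common subsequence. By the first two steps these limits are equivalent, a contradiction.

Thus $\mathcal T$ is trivial. Reverse martingale convergence of the densities gives
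$$\|\mu\Phi_s-\mu_0\Phi_s\|\to0\qquad(s\to0),\tag{10}$$
uniformly over compact sets of probability measures $\mu\in\mathcal R$.

Zooming twice is the same as zooming once, provided both windows fit. So
$$\|\mu_0\Phi_{\rho s}-\mu_0\Phi_\rho\Phi_s\|\le2ds+o(1)\qquad(\rho\to0).$$
Apply (10) to the compact set of limit points of $\mu_0\Phi_\rho$. It follows that $\limsup_{\rho\to0}\|\mu_0\Phi_{\rho s}-\mu_0\Phi_s\|$ tends to $0$ with $s$. Therefore $\mu_0\Phi_\rho$ is Cauchy. Its limit $Q$ has the stated properties, by (10) and the second step.

**General priors.** Let $\mu\ll P$ be an interior probability measure, and apply Lemma 3. Restrict the members of $\mathcal M$ to the event that the maximizer over $W$ lies in $W/2$. By compactness, we can fix $s$ such that $\|\lambda\Phi_s-\|\lambda\|Q\|\le\eta$ for all these restrictions $\lambda$.

By (A1), $Y^{(\rho)}\to Z$ in law on $W$. So every sequence $\rho\to0$ has a subsequence along which the law of $F_\rho|_W$ on (E1) converges weakly to that given by a member of $\mathcal M$. By (E2), this limit gives mass at least $1-\eta$ to maximizers in $W/2$. For fixed $U$ and $G$, the zoom is continuous at functions with a unique maximizer in $W/2$. Hence, for small $\rho$, $\mu\Phi_{\rho s}$ is within $C\eta$ of $Q$ in the bounded Lipschitz metric. Let $\eta\to0$. ∎

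### D. Proof of Lemma 7 (Cutting Off the Field)

Put $a=\nu+d/2$, and write $\|\cdot\|_s$ for the Sobolev norm of order $s$. For test functions $u$, let
$$q(u)=\iint k(x-y)u(x)u(y)\,dx\,dy\asymp\|u\|_{-a}^2.$$
Fix a large integer $b$, and $\phi\in C_c^\infty$ equal to $1$ within distance $2$ of $W$. We construct $\chi$ such that
$$q(\chi u)\le q(u)+C\|\phi u\|_{-b}^2.\tag{11}$$

For $j\ge1$, choose a smooth $\alpha_j$ with values in $[0,\pi/2]$, equal to $0$ within distance $1/(2j+1)$ of $W$ and to $\pi/2$ beyond distance $1/(2j)$. Its derivatives of each order can be bounded polynomially in $j$. Put
$$\chi_j=\cos\alpha_j,\qquad\psi_j=\sin\alpha_j,\qquad\chi=\sum_{j\ge1}2^{-j}\chi_j.$$

The form $e_j(u)=q(\chi_ju)+q(\psi_ju)-q(u)$ has kernel
$$k(x-y)\big[\cos(\alpha_j(x)-\alpha_j(y))-1\big],$$
so $e_j(u)=e_j(\phi u)$. If $\mathsf K$ denotes convolution with $k$, the corresponding operator is $\chi_j[\mathsf K,\chi_j]+\psi_j[\mathsf K,\psi_j]$.

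Up to a constant, $[\mathsf K,\chi_j]$ has Fourier kernel $\widehat{\chi_j}(\omega-\omega')(S_1(\omega)-S_1(\omega'))$. The same formula holds for the other commutator, with the compactly supported function $\psi_j-1$. Since $|\nabla S_1(\omega)|\le C(1+\|\omega\|)^{-2a-1}$, Peetre's inequality and Schur's test give
$$|e_j(v)|\le Cj^C\|v\|_{-a-1/2}^2.$$

Apply this to $v=\psi_{j+1}\phi u$. The difference $e_j(\phi u)-e_j(v)$ is a form in $\phi u$, whose kernel is that of $e_j$ times $1-\psi_{j+1}(x)\psi_{j+1}(y)$. By the nesting of the cutoffs, this kernel vanishes within $c/j^2$ of the diagonal. It is therefore smooth and compactly supported, with derivatives polynomially bounded in $j$. So the difference is at most $Cj^C\|\phi u\|_{-b}^2$.

For $0<t\le1$ we have
$$\|v\|_{-a-1/2}^2\le t\|v\|_{-a}^2+t^{-2b}\|v\|_{-b}^2.$$
Also $\|v\|_{-a}^2\le Cq(\psi_{j+1}u)$ and $\|v\|_{-b}\le Cj^C\|\phi u\|_{-b}$. Taking $t=cj^{-C}$ gives
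$$e_j(u)\le\tfrac12q(\psi_{j+1}u)+Cj^C\|\phi u\|_{-b}^2.$$
By convexity,
$$q(\chi u)\le\sum_j2^{-j}q(\chi_ju)=q(u)+\sum_j2^{-j}\big[e_j(u)-q(\psi_ju)\big].$$
The terms $q(\psi_ju)$ telescope to a nonpositive number, and $\sum_j2^{-j}j^C<\infty$. This proves (11).

The last term of (11) is the covariance form of a field $Z'$, equal to $\phi$ times a stationary field with spectral density proportional to $(1+\|\omega\|^2)^{-b}$. For large $b$, its paths are of class $C^{d+2}$. Take $Z'$ independent of $Z$.

By (11), $\operatorname{Cov}(Z+Z')-\operatorname{Cov}(\chi Z)$ is a covariance kernel. Let $X$ be an independent Gaussian field with this kernel. Its increment variances are at most those of $Z+Z'$, so it has a continuous version. On $W$ it has the law of $Z'$. Finally, $\chi Z+X$ has the law of $Z+Z'$, which is equivalent to that of $Z$ by (A2). ∎

## Appendix: Results Concerning Gaussian Processes

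**(A1) Suprema** [19]. The supremum of a bounded centered Gaussian process with variances at most $v$ is sub-Gaussian about its mean, with variance proxy $v$. If $n$ of its variables have pairwise $L^2$ distances at least $s$, that mean is at least $cs\sqrt{\log n}$ (Sudakov's inequality).

Stationary fields with spectral density at most $2S_1$ form a tight family in $C(W)$ for each cube $W$. A union bound over unit cubes gives
$$\mathbb P\Big[\sup_{|x|\le K}|X(x)|>C\sqrt{\log K}\Big]\le\frac1K\qquad(K\ge2).$$
The same bound holds for derivatives of any fixed order when the spectral density is at most $2(S_2-S_1)$.

**(A2) Cameron–Martin theorem** [20]. Let $X$ be stationary with spectral density at least $cS_1$. A function $g\in C^{d+2}$ supported in a fixed cube has Cameron–Martin norm $\|g\|_X\le C\|g\|_{C^{d+2}}$. One can write $X=\xi g/\|g\|_X+X'$, with $\xi$ standard normal and independent of $X'$.

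The laws of $X+g$ and $X$ are equivalent, with relative entropy $\|g\|_X^2/2$. Their total variation distance is thus at most $\|g\|_X$. An event of probability at least $p>0$ under one law has probability bounded below under the other, in terms of $p$ and $\|g\|_X$.

**(A3) Information and selection** [17]. Suppose that, given a $\sigma$-field $\mathcal S$, $f-X$ is known and $X$ is centered Gaussian with variance $v(x)$. Posterior variances do not exceed $v$, so the chain rule gives
$$I(X;x^{(T)}\mid\mathcal S)\le\sum_{t=1}^T\frac{\mathbb Ev(x_t)}{2\sigma^2}.$$
If $\mathbb E[e^{\Psi(X,x)}\mid\mathcal S]\le1$ for every $x$, the Donsker–Varadhan inequality bounds $\mathbb E\Psi(X,x^{(T)})$ by this information. In particular, when $v$ is constant, evaluating at $x^{(T)}$ changes the mean of a sub-Gaussian functional with variance proxy $s^2$ by at most $s\sqrt v/\varepsilon$.

**(A4) Random walk maxima** [21]. For a standard Gaussian random walk started at $0$, the expected maximum over $n$ steps is
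$$\sum_{i=1}^n\frac1{\sqrt{2\pi i}}=\frac{2\sqrt n+\zeta(1/2)+o(1)}{\sqrt{2\pi}}.$$
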